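# Momentum Accelerates Shuffled SGD: Tight Complexity on Smooth Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Training code commonly combines passes over shuffled data with a momentum buffer that is updated at every step. On smooth nonconvex finite sums, the known guarantees for this combination need $O(\varepsilon^{-3})$ steps to reach gradient norm $\varepsilon$, the same order as without momentum. We show that momentum improves the exponent. For small $\varepsilon$, we determine the worst-case complexity of constant-step heavy-ball SGD up to absolute constants, for every momentum parameter and three ways of ordering the data. With the best momentum parameter, it is $\Theta(\varepsilon^{-8/3})$ under random reshuffling and $\Theta(\varepsilon^{-5/2})$ under a fixed cyclic order. It remains $\Theta(\varepsilon^{-3})$ if the order can change adversarially between epochs. Under the Polyak–Łojasiewicz condition, the error after $K$ epochs improves from $K^{-2}$ to $K^{-3}$ under reshuffling and to $K^{-4}$ under a cyclic order, up to logarithms. Finally, a symmetry of random permutations yields $O(\varepsilon^{-8/3})$ complexity for Muon, Signum and normalized momentum, when the number of mini-batches is fixed.

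## 1 Introduction

Neural networks are usually trained in epochs. The data are divided into $n$ mini-batches, each is used once per epoch, and the gradients are fed into an exponential moving average. Heavy-ball SGD [19] steps along this average. Signum [2] and Muon [8] normalize it first.

The effect of shuffling alone has been studied in detail. For $L$-smooth components with gradient variance $\sigma^2$ and initial gap $\Delta$, SGD with random reshuffling finds an $\varepsilon$-stationary point in
$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(n+\frac{\sqrt n\,\sigma}{\varepsilon}\Big)\Big)$$
steps. For deterministic orders, $\sqrt n$ becomes $n$ [16, 17].

Adding momentum has not improved this exponent. The bounds for shuffled heavy-ball methods [21, 25] and the recent bound for shuffled Muon [7] are all of order $\varepsilon^{-3}$. To our knowledge, it has been open whether this reflects the algorithms or their analyses.

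We settle this question for heavy-ball SGD with constant parameters, without modifying the algorithm or assuming higher-order smoothness. The contributions are as follows.

- **Faster rates.** Once the memory of the buffer exceeds one epoch, momentum provably accelerates both random reshuffling and cyclic passes (Theorem 4.1).
- **Matching lower bounds.** For small $\varepsilon$, the rates are tight in all parameters, including the momentum parameter. Under adversarial orders there is no gain, so no analysis that covers all permutation sequences can detect the acceleration (Theorem 4.2).
- **Faster convergence in function value.** Under the Polyak–Łojasiewicz (PL) condition, reshuffling with momentum goes below the lower bound for momentum-free SGD with optimally chosen permutations (Theorem 4.4).
- **Steepest descent.** Under random reshuffling, the exponent for momentum steepest descent in any norm improves from $3$ to $8/3$, at the price of a larger power of $n$ (Theorem 4.5).

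**Notations.** The norm $\|\cdot\|$ is Euclidean except in Section 4.4 and Appendix E. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions. The first step of the epoch containing step $t$ is $\bar t=n\lfloor t/n\rfloor$.

## 2 Related Work

**Shuffling without momentum.** Nonconvex upper bounds appear in [16, 17], and recent convex results in [14]. For strongly convex problems, lower bounds of order $K^{-2}$ were developed in [3, 22]. Cha, Lee and Yun [3] cover every choice of permutations. Reversing the order in alternate epochs helps on quadratics [23].

**Shuffling with momentum.** Tran, Nguyen and Tran-Dinh [25] and Qiu and Milzarek [21] bound the squared gradient norm by $O(K^{-2/3})$, which corresponds to $\varepsilon^{-3}$. A Nesterov step taken once per epoch gives error $O(1/K)$ on convex problems [26]. The closest earlier evidence that per-step momentum helps is due to Shaw and Whalley [24]. They view shuffled momentum methods as splitting schemes and prove a smaller bias for a symmetrized batch order on strongly convex problems. Our results use the standard orders, need no convexity, and come with lower bounds.

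**Normalized momentum methods.** Cutkosky and Mehta [4] analyze normalized momentum with independent samples by splitting the buffer error into lag and noise. We use the same split. Under shuffling, sign methods were studied in [20], and Huang, Pu and Johansson [7] obtained $O(\varepsilon^{-3})$ for Muon. In work on implicit bias, Baek, Song and Yun [1] treat cyclic Signum with momentum parameter $\beta$ near one. Li, Tang and Zou [13] use the fact that sampling errors at a fixed point sum to zero over an epoch to bound the noise in the buffer by $O(1-\beta)$. We also use this cancellation. By itself it gives $\varepsilon^{-3}$, and our improvements come from showing that the remaining $O(1-\beta)$ term is largely harmless.

**Variance reduction.** Gradient descent reaches $\varepsilon^{-2}$ by computing full gradients, and variance-reduced methods improve its dependence on $n$ [5]. Our subject is the complexity of the momentum methods themselves.

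## 3 Preliminaries

**Problem Setup.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ from a given point $x_0$. Here $n\ge2$, each $f_i$ is the loss of one mini-batch, and $f^*=\inf f$.

### 3.1 Optimization Algorithms

**Data orders.** Step $t\ge0$ uses component $i_t$. In each epoch, $(i_{kn},\dots,i_{kn+n-1})$ is a permutation of $\{1,\dots,n\}$. We consider three schemes.

- *Arbitrary:* any sequence of permutations.
- *Random reshuffling (RR):* independent uniform permutations.
- *Cyclic:* the order $1,\dots,n$ in every epoch. By relabeling, the upper bounds also cover shuffling once.

**Heavy-ball SGD.** Let $\beta\in[0,1)$, $\alpha=1-\beta$ and $m_{-1}=0$. The updates are
$$g_t=\nabla f_{i_t}(x_t),\qquad m_t=\beta m_{t-1}+\alpha g_t,\qquad x_{t+1}=x_t-\gamma m_t. \tag{1}$$
Equivalently, $x_{t+1}-x_t=\beta(x_t-x_{t-1})-\gamma\alpha g_t$ with $x_{-1}=x_0$.

**Steepest descent with momentum.** Given a norm $\|\cdot\|$, we keep the same buffer and set
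$$x_{t+1}=x_t-\eta d_t,\qquad d_t\in\arg\max_{\|d\|\le1}\langle m_t,d\rangle. \tag{2}$$
The Euclidean, $\ell_\infty$ and spectral norms give normalized momentum, Signum and Muon with exact orthogonalization, respectively.

**Assumptions.** We use two standard conditions.

**Assumption 3.1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-f^*\le\Delta$.

**Assumption 3.2.** For all $x$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma^2$.

For each scheme, let $T_\varepsilon(\beta)$ be the least $T$ for which some step size $\gamma$ makes (1) satisfy
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon^2 \tag{3}$$
on every instance obeying both assumptions. In the arbitrary scheme, the permutations are part of the instance.

## 4 Main Results

The results for heavy-ball SGD depend on the data order through one quantity. Define
$$a=\min\{1,n\alpha\},\qquad 
\nu=\begin{cases}n\sigma&\text{arbitrary},\\ \sqrt{an}\,\sigma&\text{RR},\\ an\sigma&\text{cyclic}.\end{cases}$$
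When $a<1$, the buffer remembers about $1/a$ epochs.

### 4.1 Heavy-Ball SGD: Upper Bounds

We begin with a guarantee for every momentum parameter. The proof is in Appendix B.

**Theorem 4.1 (Convergence of shuffled heavy-ball SGD).** There is an absolute constant $c_0>0$ with the following property. Under Assumptions 3.1 and 3.2, if $\gamma L\le c_0\min\{\alpha,1/n\}$, then for every $T\ge1$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\Delta}{\gamma T}+(L\gamma\nu)^2+\frac{an\sigma^2}{T}.$$
The last term is needed only in the cyclic scheme.

To see where $\nu$ comes from, let $S_t$ be the running sum of the sampling errors, which returns to zero after each epoch. Without momentum, these errors displace the iterate by $\gamma S_t$. With momentum, they displace it by $\gamma$ times a moving average of $S_t$. Under RR, this averages about $1/a$ uncorrelated epochs and gains a factor $\sqrt a$. Under a cyclic order, $S_t$ is nearly periodic. Its mean only shifts the trajectory, and its oscillation is damped by a factor $a$.

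### 4.2 Heavy-Ball SGD: Matching Lower Bounds

The next result covers all step sizes, including those excluded by Theorem 4.1. The proofs for this subsection are in Appendix C.

**Theorem 4.2 (Lower bound for every step size and momentum).** There is an absolute constant $c>0$ with the following property. Suppose $\varepsilon\le c\min\{\sigma/\sqrt n,\sqrt{L\Delta/n}\}$. For each scheme, $\beta\in[0,1)$ and $\gamma>0$, there is an instance of dimension at most five, satisfying Assumptions 3.1 and 3.2, on which (3) fails for all
$$T\le T_*:=c\,\frac{L\Delta}{\varepsilon^2}\Big(\frac1\alpha+\frac\nu\varepsilon\Big).$$
Moreover, the mean of $\mathbb E\|\nabla f(x_t)\|^2$ exceeds $\varepsilon^2$ on every block of at least $72n/a$ consecutive steps in $[0,T_*]$.

Thus discarding a burn-in period does not help. The term $1/\alpha$ is the cost of inertia. We construct a landscape on which the iterates travel along a helix, where the gradient stays large but does little work. The term $\nu/\varepsilon$ comes from a noisy quadratic.

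**Corollary 4.3 (Tight complexity).** If $\varepsilon\le c\min\{\sigma/\sqrt n,\sqrt{L\Delta/n},L\Delta/\sigma\}$, then in all three schemes and for every $\beta$,
$$T_\varepsilon(\beta)\asymp\frac{L\Delta}{\varepsilon^2}\Big(\frac1{1-\beta}+\frac\nu\varepsilon\Big).$$
In particular, the following hold up to absolute constants.

| Scheme | $T_\varepsilon(0)$ | $\min_\beta T_\varepsilon(\beta)$ | An optimal $1-\beta$ |
|---|---|---|---|
| Arbitrary | $L\Delta\, n\sigma\,\varepsilon^{-3}$ | $L\Delta\, n\sigma\,\varepsilon^{-3}$ | $1$ |
| RR | $L\Delta\sqrt n\,\sigma\,\varepsilon^{-3}$ | $L\Delta\,(n\sigma)^{2/3}\varepsilon^{-8/3}$ | $(\varepsilon/(n\sigma))^{2/3}$ |
| Cyclic | $L\Delta\, n\sigma\,\varepsilon^{-3}$ | $L\Delta\, n\sqrt\sigma\,\varepsilon^{-5/2}$ | $n^{-1}\sqrt{\varepsilon/\sigma}$ |

Under RR, the gain is a factor $(\sigma/(\sqrt n\varepsilon))^{1/3}$. It begins at $\varepsilon\asymp\sigma/\sqrt n$. This is also where the usual RR bound overtakes the $L\Delta\sigma^2\varepsilon^{-4}$ bound for sampling with replacement [6].

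### 4.3 Rates under the PL Condition

The same analysis gives rates in function value under the PL condition [9]:
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\text{for all }x. \tag{4}$$
The proof is in Appendix D.

**Theorem 4.4 (Beyond $K^{-2}$).** Suppose Assumptions 3.1 and 3.2 and condition (4) hold, with $0<\mu\le L$. Let $\kappa=L/\mu$, $T=nK$ and $K\ge(8/c_0)\kappa\log T$. Run (1) with $\gamma=8\log T/(\mu T)$ and $\alpha=L\gamma/c_0$. Then
$$\text{RR:}\qquad \mathbb Ef(x_T)-f^*\lesssim\frac\Delta{T^4}+\frac{\kappa^3\sigma^2\log^3T}{\mu\,nK^3},$$
$$\text{cyclic:}\qquad f\Big(\frac1n\sum_{k<n}x_{T-k}\Big)-f^*\lesssim\frac\Delta{T^4}+\frac{\kappa^4\sigma^2\log^4T}{\mu\,K^4}.$$

For comparison, fix $L,\mu,\sigma$ with $\kappa$ sufficiently large, and let $K$ be large. On strongly convex problems, the last iterate of constant-step SGD without momentum has worst-case error $\Omega(1/(nK^2))$ under RR. Its error is $\Omega(1/(n^2K^2))$ under any choice of permutations [3]. With momentum, plain RR eventually beats both bounds.

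### 4.4 Muon, Signum and Normalized Momentum

The update (2) is nonlinear in the buffer, so noise that cancels in the buffer need not cancel in the iterates. A different argument recovers the exponent $8/3$. The proofs are in Appendix E.

Let $\|\cdot\|$ be any norm, with dual norm satisfying $\|\cdot\|_*\le\chi\|\cdot\|_2$. One can take $\chi=1$ for normalized momentum, $\chi=\sqrt d$ for Signum, and $\chi=\sqrt{\min\{d_1,d_2\}}$ for Muon on $d_1\times d_2$ matrices. In Assumption 3.1, Lipschitz continuity now means $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$.

**Theorem 4.5 (Steepest descent under random reshuffling).** Suppose Assumptions 3.1 and 3.2 hold, $\alpha\le1/n$, and $T$ is a positive multiple of $n$. Under RR, for every $\eta>0$, the iterates of (2) satisfy
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_*\le n\Big(\frac\Delta{\eta T}+\frac{10L\eta}\alpha+\frac{3\sqrt{L\Delta}}{\alpha T}+2\chi n\sigma\,\alpha^{3/2}\Big).$$

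The noise term has order $\alpha^{3/2}$, although the noise in the buffer has order $\alpha$. The reason is that the sum of the first $k$ errors in an epoch has the same law as minus the sum of the first $n-k$. Over a whole epoch, the leading part of the buffer noise is therefore symmetric. Symmetric noise cannot turn the steepest direction uphill on average.

**Corollary 4.6.** If $\varepsilon^2\le L\Delta$, then suitable constant $\alpha$ and $\eta$ make the left side above at most $\varepsilon$ with
$$T\lesssim\frac{n^3L\Delta}{\varepsilon^2}+\frac{n^{10/3}L\Delta\,(\chi\sigma)^{2/3}}{\varepsilon^{8/3}}.$$

For fixed $n$ and dimension, this improves the $O(\varepsilon^{-3})$ complexity of [7] in the case of random reshuffling.

## 5 Conclusions and Limitations

Per-step momentum accelerates shuffled SGD on smooth nonconvex problems. The optimal exponent for constant-parameter heavy-ball SGD is $3$ under adversarial orders, $8/3$ under random reshuffling and $5/2$ under a cyclic order. Momentum steepest descent also attains $8/3$ under random reshuffling.

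**Limitations.** The gain requires a buffer whose memory exceeds one epoch, and the rates do not beat full-gradient or variance-reduced methods. The lower bounds concern constant parameters and averages over consecutive iterates. They do not cover schedules or the selection of a single best iterate. For steepest descent we prove only an upper bound, and its large power of $n$ makes the improvement relevant only at very small $\varepsilon$. Nesterov variants and inexact orthogonalization are not covered.

## References

[1] B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML 2018.

[3] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML 2023.

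[4] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML 2020.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[6] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[7] K. Huang, S. Pu, K. H. Johansson. Muon attains $O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124.

[8] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[9] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD 2016.

[10] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. NeurIPS 2023.

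[11] A. Koloskova, N. Doikov, S. Stich, M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. ICML 2024.

[12] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[13] J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.

[14] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

[15] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

[16] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS 2020.

[17] L. Nguyen, Q. Tran-Dinh, D. Phan, P. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. JMLR, 2021.

[18] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.

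[19] B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.

[20] Z. Qin, Z. Liu, P. Xu. Convergence of sign-based random reshuffling algorithms for nonconvex optimization. arXiv:2310.15976.

[21] J. Qiu, A. Milzarek. Random reshuffling with momentum for nonconvex problems: Iteration complexity and last iterate convergence. arXiv:2404.18452.

[22] S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML 2020.

[23] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR 2022.

[24] L. Shaw, P. Whalley. Randomised splitting methods and stochastic gradient descent. Preprint, 2025.

[25] T. Tran, L. Nguyen, Q. Tran-Dinh. SMG: A shuffling gradient-based method with momentum. ICML 2021.

[26] T. Tran, K. Scheinberg, L. Nguyen. Nesterov accelerated shuffling gradient method for convex optimization. ICML 2022.

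## Appendix A. Technical Lemmas

The upper bounds use auxiliary iterates, as in [10, 11, 15]. We treat the buffer as a linear filter and close the estimates by a small-gain argument, following the control viewpoint of [12, 18].

### A.1 Sampling errors

The first lemma is standard; compare [16, Lemma 1].

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_n$ be vectors with sum zero and $\frac1n\sum_i\|\zeta_i\|^2=s^2$.

(i) For a uniform permutation $\pi$ and scalars $c_j$ with mean $\bar c$,
$$\mathbb E\Big\|\sum_jc_j\zeta_{\pi(j)}\Big\|^2=\frac{ns^2}{n-1}\sum_j(c_j-\bar c)^2.$$
In particular, every prefix sum has second moment at most $ns^2/2$.

(ii) Every subset sum has norm at most $ns/2$.

*Proof.* Subtracting $\bar c$ from all coefficients does not change the sum. For (i), expand the square and use $\mathbb E\langle\zeta_{\pi(j)},\zeta_{\pi(k)}\rangle=-s^2/(n-1)$ for $j\ne k$. Coefficients in $\{0,1\}$ satisfy $\sum_j(c_j-\bar c)^2\le n/4$. This gives the prefix bound, and it gives (ii) by Cauchy–Schwarz. ∎

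For a sequence $z=(z_t)_{t\ge0}$, extended by zero to negative times, define
$$(Bz)_t=z_{t-1},\qquad A=\alpha\sum_{k\ge0}\beta^kB^k,\qquad P_j=\sum_{k<j}B^k,\qquad W=\frac1nP_n.$$
These operators commute, and $m=Ag$. The recursion for the buffer gives
$$A(I-B)=\alpha(I-BA). \tag{5}$$
We evaluate the sampling errors at the start of each epoch:
$$\xi_t=\nabla f_{i_t}(x_{\bar t})-\nabla f(x_{\bar t}),\qquad S_t=\sum_{s=0}^t\xi_s=\sum_{s=\bar t}^t\xi_s,\qquad J=AS.$$
The two expressions for $S_t$ agree because each complete epoch contributes zero. Since $\xi=(I-B)S$, identity (5) gives
$$(A\xi)_t=J_t-J_{t-1}=\alpha(S_t-J_{t-1}). \tag{6}$$

**Lemma A.2 (Averaged prefix sums).** For either algorithm and every $t$, we have $\|J_t\|_2\le n\sigma/2$. Under RR, we also have $\mathbb E\|J_t\|_2^2\le an\sigma^2/2$.

*Proof.* The first claim follows from Lemma A.1(ii), since the weights in $A$ sum to at most one.

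For the second, write $J_t=\sum_kY_k$, where $Y_k$ collects the terms $\alpha\beta^{t-s}S_s$ with $s\le t$ in epoch $k$. Let $c_k$ be their total weight. Then $c_k\le a$ and $\sum_kc_k\le1$.

Given the history before epoch $k$, each $S_s$ in that epoch has mean zero and second moment at most $n\sigma^2/2$. Hence the $Y_k$ are martingale differences, and Minkowski's inequality gives $\mathbb E\|Y_k\|_2^2\le c_k^2n\sigma^2/2$. Summing over $k$ and using $\sum_kc_k^2\le a$ proves the claim. ∎

### A.2 Weighted sequence norms

In this subsection and Appendix B, assume $\gamma L\le c_0\min\{\alpha,1/n\}$ with $c_0\le1/8$. The constants hidden in $\lesssim$ do not depend on $c_0$. A term $O(c_0)X$ in an upper bound for $X$ can therefore be absorbed by taking $c_0$ small.

Assume also that (4) holds for some $\mu\in[0,L]$. For $\mu=0$ this is no restriction. Define
$$w_t=(1-\gamma\mu/2)^{-t},\qquad \Omega=\sum_{t<T}w_t,\qquad [\![z]\!]^2=\sum_{t=0}^{T-1}w_t\,\mathbb E\|z_t\|^2.$$

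**Lemma A.3 (Filter bounds).** In the operator norm induced by $[\![\cdot]\!]$, for $j\le n$,
$$\|B^j\|\le2,\qquad \|P_j\|\le2n,\qquad \|A\|\le2,\qquad \|A(I-W)\|\lesssim a.$$
Also, $[\![(\beta^t)_t]\!]^2\le2/\alpha$ and $[\![A\mathbf 1_{\{t<n\}}]\!]^2\lesssim an$.

*Proof.* We have $\|B\|\le\varrho:=(1-\gamma\mu/2)^{-1/2}\le1+\gamma\mu/2$. The step size condition gives $\varrho^n\le2$ and $\beta\varrho\le1-\alpha/2$. The bounds on $B^j$, $P_j$, $A$ and $(\beta^t)_t$ follow.

Next, $I-W=(I-B)\frac1n\sum_{j<n}P_j$. By (5), $\|A(I-W)\|\lesssim n\alpha$. This norm is also at most $6$.

Finally, $A\mathbf 1_{\{t<n\}}=P_n(\alpha\beta^t)_t$ has squared norm at most $8n^2\alpha$. Its squared norm is also $O(n)$, because $\|A\|\le2$. ∎

**Lemma A.4 (Descent with inexact momentum).** Let $y_0=x_0$ and $y_{t+1}=y_t-\gamma u_t$, where $u=A(\nabla f(y)+r)$ for some sequence $r$. Put
$$Z^2=\frac{w_{T-1}}\gamma\,\mathbb E[f(y_T)-f^*]+[\![\nabla f(y)]\!]^2+[\![u]\!]^2.$$
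If $c_0$ is small enough, then $Z^2\lesssim\Delta/\gamma+[\![Ar]\!]^2$.

*Proof.* Write $b_t=\nabla f(y_t)$. Smoothness and $\gamma L\le1/2$ give
$$f(y_{t+1})\le f(y_t)-\frac\gamma2\|b_t\|^2-\frac\gamma4\|u_t\|^2+\frac\gamma2\|u_t-b_t\|^2.$$
Apply (4) to half of the term in $\|b_t\|^2$, multiply by $w_t$, take expectations and sum. This yields
$$Z^2\le4\Delta/\gamma+2[\![u-b]\!]^2.$$
By induction on $t$,
$$(Ab)_t-b_t=-\beta^{t+1}b_0-\sum_{s=1}^t\beta^{t-s+1}(b_s-b_{s-1}).$$
We have $\|b_0\|^2\le2L\Delta$ and $\|b_s-b_{s-1}\|\le L\gamma\|u_{s-1}\|$. Lemma A.3 therefore gives
$$[\![u-b]\!]\lesssim\sqrt{L\Delta/\alpha}+\frac{L\gamma}\alpha[\![u]\!]+[\![Ar]\!]\lesssim\sqrt{\Delta/\gamma}+c_0Z+[\![Ar]\!].$$
Substitute this bound and absorb the term in $Z$. ∎

## Appendix B. Proof for Section 4.1

In each scheme we choose a sequence $y$ to which Lemma A.4 applies, and prove
$$Z^2+[\![\nabla f(x)]\!]^2\lesssim\frac\Delta\gamma+(L\gamma\nu)^2\,\Omega+an\sigma^2\,\mathbf 1_{\rm cyclic}. \tag{7}$$
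Theorem 4.1 is the case $\mu=0$, where $\Omega=T$. Throughout, let $Q_t=\sum_{k=1}^n\|u_{t-k}\|$, so that $[\![Q]\!]\le2nZ$.

### B.1 Arbitrary orders and random reshuffling

Set $y_t=x_t+\gamma J_{t-1}$. By (6), $y_{t+1}=y_t-\gamma u_t$ with $u=A(g-\xi)$. Thus Lemma A.4 applies with
$$r_t=\big[\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{\bar t})\big]+\big[\nabla f(x_{\bar t})-\nabla f(y_t)\big].$$
Since $\|y_t-y_{\bar t}\|\le\gamma Q_t$,
$$\|r_t\|\le L\gamma\big(2Q_t+\|J_{t-1}\|+2\|J_{\bar t-1}\|\big).$$
Lemma A.2 gives $\mathbb E\|J_s\|^2\le\nu^2$ for all $s$ in both schemes. Hence
$$[\![Ar]\!]\lesssim c_0Z+L\gamma\nu\sqrt\Omega.$$
Lemma A.4 and absorption give the bound on $Z$ in (7). The rest follows from $[\![\nabla f(x)]\!]\le Z+L\gamma\nu\sqrt\Omega$.

### B.2 Cyclic order

Put $x_t=x_0$ for $t<0$, and set $y_t=\frac1n\sum_{k<n}x_{t-k}$. Then $y_{t+1}=y_t-\gamma u_t$ with $u=Wm=AWg$. Lemma A.4 applies with $r=Wg-\nabla f(y)$. Define
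$$M=\max_{1\le j\le n}[\![P_jm]\!],\qquad D_t=\frac1n\sum_{k<n}\|x_{t-k}-y_t\|.$$
For $0\le k<k'<n$, we have $x_{t-k}-x_{t-k'}=-\gamma(P_{k'-k}m)_{t-k-1}$. Averaging these differences gives
$$[\![D]\!]\le2\gamma M,\qquad [\![x-y]\!]\le2\gamma M. \tag{8}$$

**Step 1: sums of consecutive gradients.** Let $j\le n$ and $j'=\min\{j,t+1\}$. By smoothness,
$$\Big\|(P_jg)_t-j'\nabla f(y_t)-\sum_{k<j'}\big[\nabla f_{i_{t-k}}(y_t)-\nabla f(y_t)\big]\Big\|\le nLD_t. \tag{9}$$
Because the order is cyclic, the indices in this sum are distinct, even across an epoch boundary. The sum therefore has norm at most $n\sigma/2$ by Lemma A.1(ii), and it vanishes when $j'=n$.

**Step 2: movement within $n$ steps.** Since $m=u+A(I-W)g$,
$$P_jm=P_ju+A(I-W)P_jg.$$
Lemma A.3, (8) and (9) give
$$M\lesssim nZ+a\big(nZ+n\sigma\sqrt\Omega+nL\gamma M\big).$$
The last term can be absorbed, because $nL\gamma\le c_0$. Thus
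$$M\lesssim nZ+\nu\sqrt\Omega. \tag{10}$$

**Step 3: the gradient error.** Taking $j=n$ in (9) gives
$$\|r_t\|\le LD_t+\mathbf 1_{\{t<n\}}\big(\|\nabla f(y_t)\|+\sigma\big).$$
For $t<n$, we have $\|\nabla f(y_t)\|\le\sqrt{2L\Delta}+L\gamma Q_t$. By Lemma A.3, (8) and (10),
$$[\![Ar]\!]\lesssim c_0Z+L\gamma\nu\sqrt\Omega+\sqrt{an}\,\big(\sqrt{L\Delta}+\sigma\big).$$
Since $anL\Delta\le\Delta/\gamma$, Lemma A.4 and absorption give the bound on $Z$ in (7). Finally, $[\![\nabla f(x)]\!]\le Z+2L\gamma M$, so (10) completes the proof. ∎

## Appendix C. Proofs for Section 4.2

Write $\lambda_0=\min\{\gamma L,\alpha\}$ and $\lambda=\min\{\lambda_0,1/n\}$. We construct one instance that is slow when $\lambda_0$ is small, and another that is noisy when $\lambda$ is large.

### C.1 The cost of inertia

**Lemma C.1 (A helical trajectory).** There is an absolute constant $C_1\ge4$ with the following property. Let $\tau,T\ge1$ be integers with $\alpha\tau\le1$. There is a function $\varphi:\mathbb R^4\to\mathbb R$ with $C_1\tau^{-2}$-Lipschitz gradient and $\varphi(0)-\inf\varphi\le C_1(1+\alpha T)$ such that the iterates
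$$x_{t+1}-x_t=\beta(x_t-x_{t-1})-\nabla\varphi(x_t),\qquad x_{-1}=x_0=0,$$
satisfy $\|\nabla\varphi(x_t)\|\ge1/(2\tau)$ for all $t\le T$.

*Proof.* Use coordinates $(z,v,y)\in\mathbb R\times\mathbb C\times\mathbb R$, with the real inner product on $\mathbb C$. We prescribe a trajectory and then build a function that produces it.

**Step 1: motion along the axis.** Define accelerations
$$p_t=\begin{cases}\beta^t/\tau,&0\le t\le\tau-1,\\ p_{\tau-1}(2\tau-1-t)/\tau,&\tau\le t\le2\tau-1,\\ 0,&t\ge2\tau.\end{cases}$$
Define velocities, positions and forces by
$$q_t=\sum_{s\le t}p_s,\qquad z_t=\sum_{s<t}q_s,\qquad k_t=q_t-\beta q_{t-1}=p_t+\alpha q_{t-1}.$$
For $t\le\tau-1$, we have $k_t=1/\tau$. Since $\alpha\tau\le1$, we have $q_{\tau-1}=(1-\beta^\tau)/(\alpha\tau)\ge1/2$. For $t\ge\tau-1$, it follows that $q_t\in[1/2,2]$ and
$$|k_{t+1}-k_t|\le|p_{t+1}-p_t|+\alpha p_t\le2/\tau^2.$$
For $t\ge2\tau$, the velocity is a constant $V\in[1/2,2]$, and $k_t=\alpha V$.

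Let $k(z)$ interpolate the values $k(z_t)=k_t$ linearly, with $k(z)=1/\tau$ for $z\le0$. Then $k$ is $4\tau^{-2}$-Lipschitz and $0\le k\le3/\tau$.

**Step 2: rotation.** Put $\omega=1/\tau$ and $s(z)=(z-z_{2\tau})/(V\tau)$. Thus $s(z_t)=(t-2\tau)\omega$ for $t\ge2\tau$, and $s(z_t)<0$ before that time.

Fix a smooth function $\rho:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$U(s)=\tau\rho(s)e^{\mathrm is},\qquad G(s)=-\big[U(s+\omega)-(1+\beta)U(s)+\beta U(s-\omega)\big].$$
Both functions vanish for $s\le0$. Hence $v_t=U(s(z_t))$, with $v_{-1}=0$, satisfies
$$v_{t+1}-v_t=\beta(v_t-v_{t-1})-G(s(z_t))\quad\text{for all }t\ge0.$$
The bracket defining $G$ is a second difference of $U$ plus $\alpha$ times a first difference. The first four derivatives of $U$ are $O(\tau)$, and $\alpha\le\omega$. Therefore $G$, $G'$ and $G''$ are $O(1/\tau)$.

For $s\ge3$, we have $G=-\vartheta U$, where $\vartheta=(e^{\mathrm i\omega}-1)(1-\beta e^{-\mathrm i\omega})$. Each factor has modulus at least $\sin\omega$, and $\operatorname{Im}\vartheta=\alpha\sin\omega$. Thus
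$$|G|\ge\tau\sin^2\omega\ge\frac1{2\tau},\qquad \langle G',U\rangle=\tau^2\alpha\sin\omega\in[0,\alpha\tau]\qquad(s\ge3). \tag{11}$$

**Step 3: the function.** Fix a smooth, compactly supported map $\Pi_0:\mathbb C\to\mathbb C$ that is the identity on the disc of radius $2$. Put $\Pi(v)=\tau\Pi_0(v/\tau)$, and define
$$\varphi_1(z,v)=F(z)+\langle G(s(z)),\Pi(v)\rangle,$$
$$F(0)=0,\qquad F'(z)=-k(z)-\frac{\langle G'(s(z)),U(s(z))\rangle}{V\tau}.$$
Since $|v_t|\le\tau$, we get $\nabla\varphi_1(z_t,v_t)=(-k_t,G(s(z_t)))$. By induction, the iterates for $\varphi_1$ are $(z_t,v_t)$.

We have $\Pi=O(\tau)$, $D\Pi=O(1)$, $D^2\Pi=O(1/\tau)$ and $s'=O(1/\tau)$. Together with the bounds on $k$, $G$ and $U$, these show that $\nabla\varphi_1$ is $O(\tau^{-2})$-Lipschitz.

**Step 4: the initial gap.** The term $\langle G,\Pi\rangle$ is $O(1)$ everywhere, and $F\ge0$ for $z\le0$. On $[0,z_{5\tau}]\subseteq[0,10\tau]$, we have $F'=O(1/\tau)$, so $F=O(1)$. For $z\ge z_{5\tau}$, (11) shows that $F'$ is a constant in $[-4\alpha,0]$.

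Beyond $z_{T+5\tau}$, modify $F'$ so that it goes linearly to zero over an interval of length $\tau$ and then stays zero. This preserves the smoothness bound and the trajectory up to time $T$. It also gives $\varphi_1(0)-\inf\varphi_1\lesssim1+\alpha T$.

**Step 5: the first $5\tau$ steps.** By (11), the gradient bound holds for $5\tau\le t\le T$. For earlier times, add a function $\varphi_2(y)$. Its derivative is $-1/\tau$ for $y\le25\tau$, rises linearly to zero on $[25\tau,26\tau]$, and is zero afterwards.

This function is $\tau^{-2}$-smooth and has initial gap at most $26$. During the first $5\tau$ steps, the velocity in $y$ is at most $5$, so the derivative stays at $-1/\tau$. Take $\varphi=\varphi_1+\varphi_2$. ∎

**Lemma C.2 (A slow instance).** There is an absolute constant $c_1>0$ such that, if $\varepsilon^2\le c_1L\Delta$, the following holds. For every $\gamma$ and $\beta$, some instance with identical components, of dimension at most four, satisfies Assumption 3.1 and has
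$$\|\nabla f(x_t)\|\ge2\varepsilon\quad\text{for all }t\le T_1:=\frac{c_1L\Delta}{\lambda_0\varepsilon^2}.$$

*Proof.* Put $h=\gamma\alpha$ and $\tau=\lceil\sqrt{C_1/(hL)}\rceil$. If $hL\le4$, then $C_1/L\le h\tau^2\le4C_1/L$.

*Case 1: $hL>4$.* Take $f(x)=Lx^2/2$ and $x_0=2\varepsilon/L$. By induction,
$$|x_{t+1}|\ge(3-\beta)|x_t|-\beta|x_{t-1}|\ge|x_t|.$$
The gradient norm never falls below $2\varepsilon$.

*Case 2: $hL\le4$ and $\alpha\tau>1$.* Here $\gamma L<4C_1\alpha$, so $\lambda_0\asymp\gamma L$. Start at zero. Let $f'=-2\varepsilon$ up to $\Delta/(4\varepsilon)$, after which $f'$ rises to zero with slope $L$ and stays there. The initial gap is $\Delta/2+2\varepsilon^2/L\le\Delta$. Each step has length at most $2\gamma\varepsilon$, so $|f'(x_t)|=2\varepsilon$ for $t\le\Delta/(8\gamma\varepsilon^2)$.

*Case 3: $hL\le4$ and $\alpha\tau\le1$.* Here $\alpha^2\le hL/C_1$, so $\lambda_0=\alpha$. Take $\varphi$ from Lemma C.1 with $T=\lceil T_1\rceil$, and set
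$$f(x)=\frac{R^2}h\varphi(x/R),\qquad R=4\varepsilon h\tau,\qquad x_0=0.$$
The iterates of (1) are $R$ times those in Lemma C.1. The function $f$ is $L$-smooth, and its gradients along the trajectory have norm at least $R/(2h\tau)=2\varepsilon$. Its initial gap is at most $64C_1^2(\varepsilon^2/L)(1+\alpha T)$, which is at most $\Delta$ for small $c_1$. ∎

### C.2 The noise floor

**Lemma C.3 (A noisy instance).** For each scheme and every $\gamma,\beta$, there is a one-dimensional instance with $f(x_0)=f^*$ that satisfies Assumptions 3.1 and 3.2 and has the following property. On every block of at least $72n/a$ consecutive steps, the mean of $\mathbb E|f'(x_t)|^2$ is at least $c_2\lambda^2\nu^2$, where $c_2>0$ is absolute.

*Proof.* Take $f_i(x)=\frac\lambda{2\gamma}x^2+\zeta_ix$ and $x_0=0$. The numbers $\zeta_i$, chosen below, have mean zero and mean square at most $\sigma^2$. Since $\lambda/\gamma\le L$, both assumptions hold. The gradients $z_t=f'(x_t)$ satisfy
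$$z_{t+1}-2z_t+z_{t-1}+\alpha(z_t-z_{t-1})+\alpha\lambda z_t=-\alpha\lambda\zeta_{i_t}. \tag{12}$$

Let $N$ be a multiple of $n$, and let $t_0\ge0$ be a multiple of $2N$. Define $\psi_t=\sin^2(\pi(t-t_0)/N)$ on the window $[t_0,t_0+N]$, and $\psi_t=0$ elsewhere. Put $X=\sum_t\psi_t\zeta_{i_t}$. Multiplying (12) by $\psi_t$ and summing by parts gives
$$-\alpha\lambda X=\sum_{t=t_0}^{t_0+N}z_t\big[\psi_{t+1}-2\psi_t+\psi_{t-1}+\alpha(\psi_t-\psi_{t+1})+\alpha\lambda\psi_t\big].$$
The bracket has absolute value at most $H:=2\pi^2/N^2+\pi\alpha/N+\alpha\lambda$. By Cauchy–Schwarz,
$$\sum_{t=t_0}^{t_0+N}\mathbb Ez_t^2\ge\frac{\alpha^2\lambda^2\,\mathbb EX^2}{(N+1)H^2}. \tag{13}$$
We show that the right side is $\gtrsim N\lambda^2\nu^2$ in each scheme.

*Cyclic order.* Take $N=n$ and $\zeta_{j+1}=-\sigma\cos(2\pi j/n)$ for $0\le j<n$. Then
$$X=\frac\sigma2\sum_{j<n}\cos^2(2\pi j/n)\ge\frac{n\sigma}4.$$
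Since $\lambda\le1/n$, we have $H\lesssim(1+n\alpha)/n^2$, and hence $\alpha/H\gtrsim an$. The right side of (13) is $\gtrsim n\lambda^2(an\sigma)^2$.

*The other two schemes.* Take $N=12n\lceil1/(n\alpha)\rceil$, so that $12n/a\le N\le24n/a$. Then $1/N\le\alpha$ and $\lambda\le a/n\le24/N$. Thus $H\lesssim\alpha/N$, and the right side of (13) is $\gtrsim N\lambda^2\mathbb EX^2$. It remains to show that $\mathbb EX^2\gtrsim\nu^2$.

Let $\zeta_1<\dots<\zeta_n$ be the arithmetic progression with mean zero and mean square $\sigma^2$. Its increment is $\asymp\sigma/n$. The interval $[t_0+N/12,t_0+5N/12)$ consists of $N/(3n)$ complete epochs. On these epochs, which we call steep, $\psi$ increases by at least $\pi/(2N)$ per step.

Under RR, the contributions of different epochs to $X$ are independent and centered. By Lemma A.1(i), each steep epoch contributes variance $\gtrsim\sigma^2n^3/N^2$. Hence
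$$\mathbb EX^2\gtrsim\sigma^2n^2/N\gtrsim an\sigma^2.$$

In the arbitrary scheme, order each epoch of each window so that $\zeta_{i_t}$ and $\psi_t$ are similarly ordered. The windows are disjoint, so these choices do not conflict. The contribution of an epoch to $X$ is
$$\frac1{2n}\sum_{s,t\text{ in the epoch}}(\psi_t-\psi_s)(\zeta_{i_t}-\zeta_{i_s})\ge0.$$
For a steep epoch it is $\gtrsim\sigma n^2/N$. Hence $X\gtrsim n\sigma$.

Finally, a block of $N'\ge72n/a\ge3N$ consecutive steps contains at least $N'/(6N)$ of the disjoint windows. Summing (13) over them proves the lemma. ∎

### C.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Add the instances of Lemmas C.2 and C.3, placing them on separate coordinates. The sum satisfies both assumptions, and (1) acts on the two parts separately. For small $c$, the condition on $\varepsilon$ gives $T_1\ge72n/\alpha\ge72n/a$.

Suppose first that $c_2\lambda^2\nu^2>\varepsilon^2$. Lemma C.2 rules out (3) for $T\le T_1$. Lemma C.3 rules it out for all larger $T$ and gives the claim about blocks.

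Suppose instead that $c_2\lambda^2\nu^2\le\varepsilon^2$. If $\lambda<\lambda_0$, then $\lambda=1/n$ and $a=1$. This gives $\lambda\nu\ge\sigma/\sqrt n\ge\varepsilon/c$, a contradiction for small $c$. Hence $\lambda_0=\lambda\lesssim\varepsilon/\nu$. Since also $\lambda_0\le\alpha$,
$$T_1\gtrsim\frac{L\Delta}{\varepsilon^2}\Big(\frac1\alpha+\frac\nu\varepsilon\Big).$$
Lemma C.2 now gives both claims. ∎

*Proof of Corollary 4.3.* The lower bound is Theorem 4.2. For the upper bound, let $\gamma L$ be a small constant times $\min\{\alpha,1/n,\varepsilon/\nu\}$. Theorem 4.1 gives
$$T_\varepsilon(\beta)\lesssim\frac{L\Delta}{\varepsilon^2}\Big(n+\frac1\alpha+\frac\nu\varepsilon\Big)+\frac{an\sigma^2}{\varepsilon^2}\mathbf 1_{\rm cyclic}.$$
If $a<1$, then $n<1/\alpha$. If $a=1$, then $n\le\nu/\varepsilon$. So the term $n$ can be dropped. In the cyclic scheme, the last term equals $\nu\sigma/\varepsilon^2$, which is at most $L\Delta\nu/\varepsilon^3$.

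For $\alpha\le1/n$, the factor $1/\alpha+\nu/\varepsilon$ equals $1/\alpha+n\sqrt\alpha\,\sigma/\varepsilon$ under RR and $1/\alpha+n^2\alpha\sigma/\varepsilon$ under the cyclic order. Balancing the two terms gives the values of $\alpha$ in the table, both of which are at most $1/n$. For $\alpha\ge1/n$, the factor is within a constant of its value at $\alpha=1/n$. In the arbitrary scheme, $\nu$ does not depend on $\alpha$. ∎

## Appendix D. Proof for Section 4.3

The condition on $K$ gives $\alpha\le1/n$. Thus $a=n\alpha$ and $\gamma L=c_0\min\{\alpha,1/n\}$, so (7) applies. We have
$$w_{T-1}\ge\tfrac12e^{\gamma\mu T/2}=\tfrac12T^4,\qquad \Omega\le\frac{2w_{T-1}}{\gamma\mu},\qquad \gamma an\le\frac1L.$$
Keeping only the first term of $Z^2$ in (7) gives
$$\mathbb Ef(y_T)-f^*\lesssim\frac{\Delta+(\sigma^2/L)\mathbf 1_{\rm cyclic}}{T^4}+\frac{(L\gamma\nu)^2}\mu.$$
From here on $c_0$ is a fixed absolute constant, so $\alpha\asymp L\gamma\asymp\kappa\log T/(nK)$.

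In the cyclic scheme, $y_T$ is the stated average and $(L\gamma\nu)^2\asymp(n\alpha)^4\sigma^2$. The resulting term dominates $\sigma^2/(LT^4)$, which proves the second bound.

Under RR, $(L\gamma\nu)^2\asymp\alpha^3n^2\sigma^2$. Smoothness and $\|\nabla f\|^2\le2L(f-f^*)$ give
$$f(x_T)-f^*\le2(f(y_T)-f^*)+L\|x_T-y_T\|^2.$$
By Lemma A.2, the last term has expectation at most $L\gamma^2\nu^2\le(L\gamma\nu)^2/\mu$. This proves the first bound. ∎

## Appendix E. Proofs for Section 4.4

*Proof of Theorem 4.5.* Fix an epoch starting at $t_0$, and put $G=\nabla f(x_{t_0})$. For $t$ in this epoch, define $b_t$ by
$$m_t=G+\alpha S_t+b_t.$$

**Step 1: the remainder.** By (6),
$$b_t=\sum_{s\le t}\alpha\beta^{t-s}(g_s-\xi_s-G)-\beta^{t+1}G-\alpha J_{t-1}.$$
Every step has length at most $\eta$, so
$$\|g_s-\xi_s-G\|_*\le L\|x_s-x_{\bar s}\|+L\|x_{\bar s}-x_{t_0}\|\le L\eta(2n+t-s).$$
Also, $\|G\|_*\le\sqrt{2L\Delta}+L\eta t$ and $t\beta^{t+1}\le1/\alpha$. Using $n\le1/\alpha$ and Lemma A.2, we obtain
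$$\mathbb E\|b_t\|_*\le\frac{4L\eta}\alpha+\beta^{t+1}\sqrt{2L\Delta}+\chi n\sigma\alpha^{3/2}. \tag{14}$$

**Step 2: symmetry.** By the definition of $d_t$,
$$\langle G,d_t\rangle\ge\|m_t\|_*-\|m_t-G\|_*\ge\|G+\alpha S_t\|_*-\|\alpha S_t\|_*-2\|b_t\|_*. \tag{15}$$
Condition on the history before the epoch, and write $R_k=\alpha S_{t_0+k-1}$ for $1\le k\le n$. The errors in the epoch sum to zero, and the complement of a uniform $k$-subset is a uniform $(n-k)$-subset. Hence $R_n=0$, and $R_{n-k}$ has the law of $-R_k$ for $k<n$. Therefore
$$\sum_{k=1}^n\mathbb E\big[\|G+R_k\|_*-\|R_k\|_*\big]=\|G\|_*+\frac12\sum_{k=1}^{n-1}\mathbb E\big[\|G+R_k\|_*+\|G-R_k\|_*-2\|R_k\|_*\big].$$
Each bracket on the right is nonnegative by the triangle inequality. Summing (15) over the epoch and removing the conditioning gives
$$\sum_t\mathbb E\langle G,d_t\rangle\ge\mathbb E\|G\|_*-2\sum_t\mathbb E\|b_t\|_*.$$

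**Step 3: descent.** Smoothness gives
$$f(x_{t_0+n})\le f(x_{t_0})-\eta\sum_t\langle G,d_t\rangle+\frac{L\eta^2n^2}2.$$
Summing over the $K=T/n$ epochs yields
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_{kn})\|_*\le\frac{n\Delta}{\eta T}+\frac{L\eta n^2}2+\frac{2n}T\sum_{t<T}\mathbb E\|b_t\|_*.$$
Insert (14), and use $\|\nabla f(x_t)\|_*\le\|\nabla f(x_{\bar t})\|_*+L\eta n$ and $n\le1/\alpha$. This gives the theorem. ∎

*Proof of Corollary 4.6.* Choose
$$\alpha=\min\Big\{\frac1n,\Big(\frac\varepsilon{8\chi n^2\sigma}\Big)^{2/3}\Big\},\qquad \eta=\frac{\alpha\varepsilon}{40nL}.$$
Let $T$ be the least multiple of $n$ that is at least $160n^2L\Delta/(\alpha\varepsilon^2)$. Including the outer factor $n$, each of the four terms in Theorem 4.5 is then at most $\varepsilon/4$. For the third term, this uses $\varepsilon^2\le L\Delta$. Substituting the value of $\alpha$ gives the stated bound on $T$. ∎
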